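# The optimal Bayesian classifier can estimate its own error: a sharp bound at every sample size for class-independent priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian minimum mean-square error (MMSE) estimator is the most accurate estimator of classification error within a model, but it need not be accurate. We show that, for the optimal Bayesian classifier, its accuracy follows from the optimality of the classifier. Consider binary classification under random sampling, with any proper prior under which the class probability and the two class-conditional densities are independent. At every sample size $n$, the root-mean-square (RMS) error of the estimate, averaged over the prior, is at most $Cn^{-1/6}$. The constant is absolute: it does not depend on the prior, the model or the number of features. We construct priors attaining this rate. A rule whose expected error exceeds the optimum by $\Delta$ has RMS at most $\sqrt\Delta+Cn^{-1/6}$. No uniform bound tends to zero if independence, random sampling or near-optimality is dropped. For an arbitrary proper prior, the RMS of the optimal classifier exceeds $\delta$ at no more than $C\delta^{-3}$ sample sizes, and this order is also attained.

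**Keywords:** Bayesian estimation; Classification; Error estimation; Learning curves; Convex order

## 1. Introduction

Dalton and Dougherty introduced the optimal Bayesian classifier (OBC) [1,2] as the companion of their Bayesian MMSE error estimator [3]. Their motivation is that a classifier has scientific content only when its error is known accurately, and that with scarce data this requires prior knowledge [2,6]. Given a prior, the classifier and the error estimate can both be optimized. This leaves a basic question open. Is the optimal estimate of the optimal classifier's error any good?

The existing answers concern particular models. Exact sample-conditioned mean-square errors and consistency were established for discrete and Gaussian models in [4]. High-dimensional approximations for linear discriminant analysis were derived in [5]. Outside the Bayesian framework, guarantees for cross-validation typically assume bounded complexity or algorithmic stability [7,8], and unstable rules can defeat cross-validation [9]. Information-theoretic bounds on Bayesian excess risk [10] depend on the complexity of the model. A prior does not by itself remove the difficulty: Elder [11] used error-correcting codes to construct priors under which posterior means answer data-dependent queries inaccurately.

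Here we determine the worst-case accuracy up to constant factors, with no assumption on complexity or stability. Call a prior *class-independent* if the class probability and the parameters of the two classes are independent under it, as is assumed in [3,5]. Theorems 3 and 4 show that under random sampling, for all sufficiently large $n$,

$$\kappa\, n^{-1/6}\ \le\ \sup_{\text{class-independent proper priors}}\mathrm{RMS}(\psi_n^{\mathrm{OBC}})\ \le\ C\,n^{-1/6}. \tag{1}$$

The upper bound holds for every $n\ge1$ and extends to nearly optimal rules. Without class-independence the RMS can be of order one at any prescribed $n$, but it exceeds $\delta$ at only $O(\delta^{-3})$ sample sizes (Theorem 1).

Two mechanisms produce (1). First, if it is unknown which of two good classifiers is better, then a few more points would improve on both. Uncertainty about the error therefore forces the learning curve to drop. Second, under class-independence the learning curve cannot drop abruptly, because the class counts fluctuate by order $\sqrt n$ and the two classes learn separately. The second step rests on inequalities for two sequences of distributions running in opposite directions in the convex order.

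We now fix notation, following [1,2]. The feature space carries a $\sigma$-finite measure $dx$. The parameter $\theta=[c,\theta_0,\theta_1]$ consists of the probability $c$ of class 0 and the parameters of jointly measurable densities $f_{\theta_y}(x|y)$. It is drawn from a proper prior. Given $\theta$, the sample $S_n$ consists of $n$ independent labeled points, $n_0$ of them from class 0. All expectations are over both $\theta$ and the sample.

Write $\varepsilon(\psi)$ for the true error of a classifier $\psi$. For a classifier $\psi_n$ designed from $S_n$, the Bayesian error estimate is $\mathrm E[\varepsilon(\psi_n)|S_n]$, and

$$\mathrm{RMS}(\psi_n)^2=\mathrm E\,\mathrm{Var}(\varepsilon(\psi_n)\,|\,S_n).$$

An OBC, $\psi_n^{\mathrm{OBC}}$, minimizes the Bayesian error estimate over a family $\mathcal C$. Its learning curve $r_n=\mathrm E\,\varepsilon(\psi_n^{\mathrm{OBC}})$ is nonincreasing. Except in Section 2, $\mathcal C$ is the family of all classifiers.

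For a class-independent prior, let $\hat c=\mathrm E[c|S_n]$, and let $f(x|y)$ be the *effective class-conditional density*, the posterior mean of $f_{\theta_y}(x|y)$. It depends only on the class-$y$ points. By [2, Theorem 2], an OBC is obtained by assigning class 1 exactly when $\hat c f(x|0)<(1-\hat c)f(x|1)$.

Throughout, $C$ and $\kappa$ denote positive absolute constants that may change between occurrences.

## 2. Error estimation and the learning curve

For a random variable $Z$, let $\rho(Z,\delta)=\inf_T \mathrm P(|Z-T|>\delta)$, where $T$ ranges over functions of the observed data. The first lemma allows us to use a different estimator at each accuracy $\delta$.

**Lemma 1.** *If $0\le Z\le1$, then $\mathrm E\,\mathrm{Var}(Z|\text{data})\le 8\int_0^\infty\delta\,\rho(Z,\delta)\,d\delta$.*

**Proof.** Let $Z'$ be a conditionally independent copy of $Z$ given the data. The left side equals $\int_0^\infty s\,\mathrm P(|Z-Z'|>s)\,ds$, and $\mathrm P(|Z-Z'|>s)\le2\rho(Z,s/2)$. □

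**Lemma 2.** *Let $D$ and $\hat D$ be bounded random variables with $\mathrm E[\xi(\hat D)D]\le W$ for every measurable $\xi:\mathbb R\to[-1,1]$. Then $\mathrm E|D|\le W+2\mathrm E|\hat D-D|$. Moreover, for $\delta>0$ and $v\ge1$,*

$$\mathrm P(|D|>3\delta)\le W/\delta+2\delta^{-2v}\,\mathrm E|\hat D-D|^{2v}.$$

**Proof.** The first bound follows from $\xi=\mathrm{sign}$. For the second, take $\xi(u)=\mathrm{sign}(u)\mathbf I_{|u|>2\delta}$. Then

$$\xi(\hat D)D\ge\delta\,\mathbf I_{|\hat D|>2\delta}-|\hat D-D|\,\mathbf I_{|\hat D-D|>\delta}.$$

Take expectations, and note that $|D|>3\delta$ implies $|\hat D|>2\delta$ or $|\hat D-D|>\delta$. □

We use Lemma 2 with the Marcinkiewicz–Zygmund inequality: for i.i.d. $U_i$ and $v\in\{1,3\}$,

$$\mathrm E\Big|\frac1k\sum_{i=1}^kU_i-\mathrm EU_1\Big|^{2v}\le Ck^{-v}\,\mathrm E|U_1|^{2v}. \tag{2}$$

**Lemma 3.** *Let $\phi,\phi'\in\mathcal C$ be designed from $S_n$, and put $D=\varepsilon(\phi)-\varepsilon(\phi')$. For every function $\xi$ of $S_{n+k}$ with values in $[-1,1]$,*

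$$\mathrm E[\xi D]\le \mathrm E\varepsilon(\phi)+\mathrm E\varepsilon(\phi')-2r_{n+k}.$$

*In particular, $\mathrm ED^2\le \mathrm E\varepsilon(\phi)+\mathrm E\varepsilon(\phi')-2r_{n+1}$.*

**Proof.** Choose $\phi'$ with probability $(1+\xi)/2$, and otherwise choose $\phi$. This rule has expected error $\frac12\mathrm E[\varepsilon(\phi)+\varepsilon(\phi')-\xi D]$, which is at least $r_{n+k}$. For the last assertion, let $\xi$ be the difference of the two losses at point $n+1$, so that $\mathrm E[\xi|\theta,S_n]=D$. □

**Theorem 1** (*Arbitrary priors*). *Take any proper prior and any family $\mathcal C$ in which a measurable OBC exists for each $n$. For every $\delta>0$, there are at most $C\delta^{-3}$ values of $n$ with $\mathrm{RMS}(\psi_n^{\mathrm{OBC}})>\delta$.*

**Proof.** Write $\varepsilon_n=\varepsilon(\psi_n^{\mathrm{OBC}})$, and let $n\ge k$. Put $D=\varepsilon_n-\varepsilon_{n-k}$, and let $\hat D$ be its empirical version on points $n+1,\dots,n+k$. By Lemma 3, Lemma 2 applies with $W=2(r_{n-k}-r_{n+k})$. Estimate $\varepsilon_n$ by the empirical error of $\psi^{\mathrm{OBC}}_{n-k}$ on the last $k$ points of $S_n$. With (2), this gives

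$$\rho(\varepsilon_n,4\delta)\le 2(r_{n-k}-r_{n+k})/\delta+C(k\delta^2)^{-3}.$$

Let $I$ be any set of $L$ sample sizes. The differences $r_{n-k}-r_{n+k}$ sum to at most $2k$, and at most $k$ members of $I$ are below $k$. Hence, for $\delta\le1$,

$$\frac1L\sum_{n\in I}\rho(\varepsilon_n,4\delta)\le\frac{5k}{L\delta}+\frac{C}{(k\delta^2)^{3}}.$$

When $L\delta^3\ge1$, the choice $k=\lceil\delta^{-2}(L\delta^3)^{1/4}\rceil$ bounds the right side by $C(L\delta^3)^{-3/4}$. By Lemma 1, the average of $\mathrm{RMS}^2$ over $I$ is at most $CL^{-2/3}$. Apply this to any finite set of sample sizes at which the RMS exceeds $\delta$. □

## 3. Exchanging points between the classes

Theorem 1 permits exceptional sample sizes. To remove them, we study how the expected error responds when sample points are moved from one class to the other.

All laws in this section live on $[0,\infty)$ and have finite means. Write $p\preceq p'$ for the convex order, meaning that $\int\varphi\,dp\le\int\varphi\,dp'$ for all convex $\varphi$. The laws of a martingale increase in this order. For independent $M\sim p$ and $G\sim q$, define

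$$\Phi(p,q)=\mathrm E\min(M,G).$$

This function is symmetric, at most either mean, and nonincreasing in each argument under $\preceq$.

If $q$ has quantile function $Q$, let $q^{[N]}$ be uniform on the $N$ cell averages $z_i=N\int_{(i-1)/N}^{i/N}Q$. For equal means, the convex order is equivalent to the reverse pointwise order of the integrated quantile functions [12, Section 3.A]. Passing to $q^{[N]}$ interpolates the integrated quantile function linearly, so it preserves both the mean and the order.

**Lemma 4.** *Let $p_0\preceq\dots\preceq p_\ell$ have mean $a$, and let $q_0\succeq\dots\succeq q_\ell$ have mean $b$. Put*

$$A=\sum_{t<\ell}\big[\Phi(p_t,q_t)-\Phi(p_{t+1},q_t)\big].$$

*(i) $A\le(\lceil\log_2\ell\rceil+1)\sqrt{ab}$.*

*(ii) If all the $p_t$, or all the $q_t$, are uniform on $2^j$ points (repetitions allowed), then $A\le7(j+1)(a+b)$.*

**Proof.** (i) We use the dyadic argument of Young integration [13]. Let $\bar p\in L^2(0,\infty)$ be the survival function of $p$, so that $\Phi(p,q)=\langle\bar p,\bar q\rangle$. If $p\preceq p'$, then $\Phi(p,p')\ge\Phi(p',p')$, whence

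$$\|\bar p-\bar p'\|^2\le\Phi(p,p)-\Phi(p',p').$$

Thus the squared increments of $(\bar p_t)$ along any subsequence sum to at most $a$, and those of $(\bar q_t)$ sum to at most $b$. By repeating the last terms, assume that $\ell$ is a power of two. Let $A_h$ be the sum $A$ formed on the grid $h\mathbb Z$. The Cauchy–Schwarz inequality gives

$$A_h-A_{2h}=\sum_{t\in2h\mathbb Z,\ 0\le t<\ell}\langle\bar p_{t+h}-\bar p_{t+2h},\ \bar q_{t+h}-\bar q_t\rangle\le\sqrt{ab}.$$

Since $A_\ell\le\min(a,b)$, (i) follows.

(ii) Put $B=\sum_{t<\ell}[\Phi(p_{t+1},q_{t+1})-\Phi(p_{t+1},q_t)]$. The difference $A-B$ telescopes, so $|A-B|\le\min(a,b)$. Reversing time and interchanging the two sequences interchanges $A$ and $B$. We prove by induction on $j$ that $\max(A,B)\le7(j+1)(a+b)$, and by this symmetry we may assume that the $p_t$ are the discrete sequence. For $j=0$ they are constant, so $A=0$ and $B\le a$.

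Let $j\ge1$ and $N=2^j$. Fix $t$, and put $w(u)=\int\min(s,u)\,d(p_t-p_{t+1})(s)$. This function is nonnegative and piecewise linear. Its nodes are the atoms of $p_t$ and $p_{t+1}$, and it vanishes outside their convex hull. Also,

$$\sum_{\text{nodes }u}w(u)\le N\int w\,d(p_t+p_{t+1})=N\gamma_t,\qquad \gamma_t=\Phi(p_t,p_t)-\Phi(p_{t+1},p_{t+1}).$$

Compare $\int w\,dq_t$ with $\int w\,dq_t^{[N/2]}$. The $N/2$ quantile cells of $q_t$ span intervals with disjoint interiors. If an interior contains no node, then $w$ is linear there and the cell contributes equally to both integrals. Otherwise the cell contributes at most $(2/N)w(u)$ to the first integral, where $u$ is a node in that interior or a node adjacent to such a node. Each node is charged by at most three cells. Therefore

$$\int w\,dq_t\le\int w\,dq_t^{[N/2]}+6\gamma_t.$$

Sum over $t$ and apply the induction hypothesis to $(p_t)$ and $(q_t^{[N/2]})$. This gives $A\le7j(a+b)+6a$, and $B\le A+a$. □

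Now take a class-independent prior, and suppose first that $c\in(0,1)$ is known. Generate the sample from two independent infinite sequences of points, one for each class, and an independent count $n_0\sim\mathrm{Bin}(n,c)$. Define

- $M_t(x)=c\,f(x|0)$, computed from the first $t$ class-0 points;
- $G_s(x)=(1-c)f(x|1)$, computed from the first $s$ class-1 points.

For almost every $x$ these are independent nonnegative martingales. Their means $a(x)$ and $b(x)$ integrate to $c$ and $1-c$. Let $p_t$ be the law of $M_t(x)$ and $q_t$ the law of $G_{n-t}(x)$, with $x$ suppressed in the notation. Then $(p_t)$ increases and $(q_t)$ decreases in the convex order. With $m=c(1-c)$ and $\sigma=\sqrt{nm}$, we also have the standard bound

$$\max_t\mathrm P(n_0=t)\le C/\sigma. \tag{3}$$

When $c$ is unknown, let $\psi_n^c$ be the OBC that is told its value, and let $r_n^c$ be its expected error given $c$. For $c\in\{0,1\}$ this classifier makes no errors. Define

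$$e(\gamma)=\int\min\{\gamma f(x|0),(1-\gamma)f(x|1)\}\,dx.$$

Then $\mathrm E[\varepsilon(\psi_n^c)|S_n,c]=e(c)$ and $r_n=\mathrm E\,e(\hat c)$. The function $e$ is 1-Lipschitz, and $\|\hat c-c\|_2\le\|n_0/n-c\|_2\le1/(2\sqrt n)$. Hence

$$\|e(c)-e(\hat c)\|_2\le\frac1{2\sqrt n},\qquad 0\le r_n-\mathrm Er_n^c\le\frac1{2\sqrt n}. \tag{4}$$

**Theorem 2** (*Smoothness of the learning curve*). *For every class-independent proper prior and every $n\ge1$,*

$$r_n-r_{n+1}\le C\log(n+1)/\sqrt n.$$

**Proof.** By (4), we may assume that $c\in(0,1)$ is known. Given class counts $t$ and $s$, the expected error is $r(t,s)=\int\mathrm E\min(M_t,G_s)\,dx$. Lemma 4(i), with $q_{n+1}=q_n$, gives

$$\sum_{t=0}^n[r(t,n-t)-r(t+1,n-t)]\le C\log(n+1)\int\sqrt{ab}\,dx\le C\log(n+1)\sqrt m.$$

The terms are nonnegative. By (3), an additional class-0 point therefore lowers the expected error by at most $C\log(n+1)/\sqrt n$. The same holds for class 1. □

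Theorem 2 also gives a guarantee for cross-validation of the OBC under class-independent priors. For $k\le n/2$, the first bound in Lemma 2 shows that the holdout estimate in the proof of Theorem 1 has mean absolute error at most $C(k^{-1/2}+k\log(n+1)/\sqrt n)$. Averaging over held-out sets preserves this bound. Leave-$k$-out cross-validation with $k\asymp(\sqrt n/\log n)^{2/3}$ thus has mean absolute error $O(n^{-1/6}\log^{1/3}n)$.

## 4. Accuracy at every sample size

Combining Theorem 2 directly with Section 2 would lose a logarithm. To obtain the exact order, we cut the decision region into bands and validate thinner bands on fewer points. We keep the notation of Section 3 with $c$ known, and write

$$\nu(h)=c\int h(x)f_{\theta_0}(x|0)\,dx.$$

If $h$ is bounded and determined by the first $s$ class-0 points, then $\mathrm E\nu(h)=\mathrm E\int hM_s\,dx$.

**Lemma 5.** *Let $t\ge k\ge1$, and let $y,y'$ be nonrandom, nonnegative, integrable functions of $x$. Put*

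$$h_s=\mathbf I_{M_s\le y}-\mathbf I_{M_s\le y'},\qquad W(y)=\int\mathrm E[\min(M_{t-k},y)-\min(M_{t+k},y)]\,dx.$$

*There is an estimator $T$, based on the first $t$ class-0 points, such that for $\delta>0$ and $v\in\{1,3\}$,*

$$\mathrm P(|\nu(h_t)-T|>4\delta)\le\frac{2W(y)+2W(y')}{\delta}+C\,c\,\frac{\mathrm E\nu(|h_t|)+\mathrm E\nu(|h_{t-k}|)}{(k\delta^2)^v}.$$

**Proof.** For $0\le h\le1$, define the cost $\mathcal E_y(h)=\nu(h)+\int y(1-h)\,dx$. Among functions determined by the first $s$ points, the least expected cost is $\int\mathrm E\min(M_s,y)\,dx$, attained by $\mathbf I_{M_s\le y}$. Put

$$D_y=\mathcal E_y(\mathbf I_{M_t\le y})-\mathcal E_y(\mathbf I_{M_{t-k}\le y}).$$

The argument of Lemma 3 gives $\mathrm E[\xi D_y]\le2W(y)$ for every $\xi\in[-1,1]$ determined by the first $t+k$ points.

Write $D=D_y-D_{y'}=\nu(h_t-h_{t-k})+\zeta$, where $\zeta$ is determined by the first $t$ points. Denote the class-0 points by $X_i$, and set

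$$\hat D=\zeta+\frac ck\sum_{i=t+1}^{t+k}(h_t-h_{t-k})(X_i),\qquad T=-\zeta+\frac ck\sum_{i=t-k+1}^{t}h_{t-k}(X_i).$$

Lemma 2 applies with $W=2W(y)+2W(y')$. Moreover, $\nu(h_t)-T$ is $D$ plus the error of an empirical mean of $k$ points. Given $\theta_0$, each average uses points independent of the function being averaged. Finally, if $|h|\le2$ and $X$ is a fresh class-0 point, then $\mathrm E|c\,h(X)|^{2v}\le Cc\,\mathrm E\nu(|h|)$. The result follows from (2) and Markov's inequality. □

The next lemma finds a threshold near a given one at which a function is small on average.

**Lemma 6.** *Let $w\ge0$ be continuous on $[0,\infty)$ with $w(0)=0$, let $P$ be a finite measure, and let $N\ge1$ be an integer. Put $I(g)=\{u\in[0,g]:P((u,g])\le1/N\}$. For every law $q$ with finite mean,*

$$\int\min_{I(g)}w\ dq(g)\le\int w\,dq^{[N]}+2\int w\,dP.$$

**Proof.** The set $I(g)$ is a closed interval with right endpoint $g$. Let $z_1,\dots,z_N$ be the cell averages of $q$, with $z_0=0$ and $z_{N+1}=\infty$. A quantile $g$ from cell $i$ lies in $[z_{i-1},z_{i+1}]$.

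If $z_{i-1}\in I(g)$, the minimum is at most $w(z_{i-1})$. Otherwise $I(g)\subset(z_{i-1},z_{i+1}]$ and $P(I(g))\ge1/N$, so the minimum is at most $N\int_{(z_{i-1},z_{i+1}]}w\,dP$. Average over the cells, noting that these intervals cover each point at most twice. □

**Theorem 3** (*Uniform accuracy*). *For every class-independent proper prior, every $n\ge1$ and every classification rule $\psi_n$, under random sampling,*

$$\mathrm{RMS}(\psi_n)\le\sqrt{\mathrm E\varepsilon(\psi_n)-r_n}+Cn^{-1/6}.$$

*In particular, every OBC has RMS at most $Cn^{-1/6}$.*

**Proof.** In Steps 1–3, $c\in(0,1)$ is known. We first show that

$$Z=\nu(\mathbf I_{M_{n_0}\le G_{n-n_0}})\quad\text{satisfies}\quad \mathrm E\,\mathrm{Var}(Z|S_n)\le Cn^{-1/3}. \tag{5}$$

*Step 1: choosing the bands.* Fix $\delta\in(0,1]$, $v\in\{1,3\}$ and $K=4^J$, where $J\ge0$ is an integer. For $0\le j\le J$, put

$$k_j=K4^{-j},\qquad\delta_j=\delta2^{-j},\qquad N_j=2^{13j},$$

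and let $k_{J+1}=0$. Suppose that $n_0=t\ge K$, and write $g=G_{n-t}$. For each $x$, define

$$w_{t,j}(u)=\mathrm E[\min(M_{t-k_j}(x),u)-\min(M_{t+k_j}(x),u)],\qquad P_{t,j}=p_t+p_{t-k_j}+p_{t-k_{j+1}}.$$

Let $y_j(x)$ be the least minimizer of $w_{t,j}$ on the interval $I(g(x))$ of Lemma 6, formed with $P_{t,j}$ and $N_j$. It is a measurable function of $x$ and the class-1 points, and it is independent of the class-0 sequence. Put $y_{-1}=0$.

Since $0\le y_j\le g$ and $\mathrm E\int g\,dx=1-c$, the definition of $I(g)$ gives

$$\mathrm E\nu(\mathbf I_{y_j<M_s\le g})\le(1-c)/N_j\qquad\text{for }s\in\{t,\ t-k_j,\ t-k_{j+1}\}. \tag{6}$$

Similarly, $\mathrm E\nu(\mathbf I_{M_s\le g})\le1-c$ for all $s$. We claim also that

$$\sum_{t=K}^n\mathrm E\int w_{t,j}(y_j)\,dx\le Ck_j(j+1). \tag{7}$$

To see this, fix $x$ and write $k=k_j$. If $|s-t|\le k$, monotonicity of $\Phi$ gives

$$\int w_{t,j}\,dp_s\le\Phi(p_{t-k},p_{t-k})-\Phi(p_{t+k},p_{t+k}).$$

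Lemma 6 therefore bounds $\mathrm Ew_{t,j}(y_j)$ by

$$\big[\Phi(p_{t-k},q_t^{[N_j]})-\Phi(p_{t+k},q_t^{[N_j]})\big]+6\big[\Phi(p_{t-k},p_{t-k})-\Phi(p_{t+k},p_{t+k})\big].$$

Sum over $t$ in one residue class modulo $2k$. The first bracket contributes at most $7(13j+1)(a+b)$, by Lemma 4(ii). The second telescopes and contributes at most $6a$. There are $2k$ classes and $\int(a+b)\,dx=1$, which proves (7).

*Step 2: estimating the bands.* Decompose

$$\mathbf I_{M_t\le g}=\mathbf I_{M_t=0}+\sum_{j=0}^J\big(\mathbf I_{M_t\le y_j}-\mathbf I_{M_t\le y_{j-1}}\big)+\mathbf I_{y_J<M_t\le g}.$$

The first term has $\nu$-integral zero almost surely. The $\nu$-integral of the last is at most $c$, so by (6) its second moment is at most $m/N_J$. It therefore exceeds $\delta$ with probability at most $m/(N_J\delta^2)\le m(K\delta^2)^{-v}$.

Apply Lemma 5 to the $j$th summand, with $k_j$ and $\delta_j$, conditionally on the class-1 points. By (6) for $j$ and $j-1$, and the bound following (6) when $j=0$, the two expected masses in that lemma are at most $C(1-c)/N_j$. The terms $W$ are controlled by (7), because $w_{t,j}\le w_{t,j-1}$ and $w_{t,j}(0)=0$.

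Add the estimators and average over $t$ using (3). The event $n_0<K$ has probability at most $CK/\sigma$. We obtain

$$\rho(Z,9\delta)\le\frac{CK}{\sigma}+C\sum_{j=0}^J\left[\frac{k_j(j+1)}{\sigma\delta_j}+\frac{m}{N_j(k_j\delta_j^2)^v}\right]+\frac m{(K\delta^2)^v}.$$

Since $k_j/\delta_j=2^{-j}K/\delta$ and $k_j\delta_j^2=16^{-j}K\delta^2$, both series are summable. Thus

$$\rho(Z,9\delta)\le C\left[\frac K{\sigma\delta}+\frac m{(K\delta^2)^v}\right]. \tag{8}$$

*Step 3: optimizing.* Inequality (8) extends to every real $K>0$. For $K\ge1$, round down to a power of four. For $K<1$, use the estimator zero and $\mathrm EZ^2\le m$.

Put $\delta_*=(m\sigma)^{-1/3}$ and $\lambda=\delta/\delta_*$, and take $K=\delta^{-2}\lambda^{3/(v+1)}$. Using both values of $v$ gives

$$\rho(Z,9\delta)\le Cm\min(\lambda^{-3/2},\lambda^{-9/4}).$$

For $\delta>1$ the left side is zero. Lemma 1 now yields

$$\mathrm E\,\mathrm{Var}(Z|S_n)\le Cm\delta_*^2=Cm^{1/3}\sigma^{-2/3}=Cn^{-1/3},$$

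which is (5).

The proof is unchanged if $G$ is replaced by $(1-\eta)G$. Letting $\eta\downarrow0$ gives (5) with a strict inequality in the indicator, because $\{M_{n_0}=0\}$ is $\nu$-null. The true error of $\psi_n^c$ is the sum of this strict version and the non-strict version with the classes interchanged. Therefore

$$\|\varepsilon(\psi_n^c)-e(c)\|_2\le Cn^{-1/6}, \tag{9}$$

uniformly in $c$.

*Step 4: unknown $c$ and general rules.* Put $\Delta=\mathrm E\varepsilon(\psi_n)-r_n$. Apply Lemma 3 and Theorem 2 conditionally on $c$, and then use (4):

$$\mathrm E(\varepsilon(\psi_n)-\varepsilon(\psi_n^c))^2\le\Delta+(r_n-\mathrm Er_n^c)+2\mathrm E(r_n^c-r_{n+1}^c)\le\Delta+\frac{C\log(n+1)}{\sqrt n}.$$

Together with (9) and (4), this gives $\|\varepsilon(\psi_n)-e(\hat c)\|_2\le\sqrt\Delta+Cn^{-1/6}$. Since $e(\hat c)$ is a function of $S_n$, the MMSE estimator does at least as well. □

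## 5. Priors attaining the bounds

**Theorem 4** (*Sharpness*). *There are models on finite feature spaces, with $c=1/2$ and class 1 known, that have the following properties.*

*(i) For every sufficiently large $n$, one such model has $\mathrm{RMS}(\psi_n^{\mathrm{OBC}})\ge\kappa n^{-1/6}$.*

*(ii) For every sufficiently small $\delta$, one such model has $\mathrm{RMS}(\psi_n^{\mathrm{OBC}})>\delta$ for at least $\kappa\delta^{-3}$ values of $n$.*

The construction keeps the two effective densities nearly tied while the classifier passes through about $1/\delta$ stages. At each stage it adopts a new set of features whose true benefit is either of order $\delta$ or negligible, and the sample cannot tell which. Each completed stage shifts the density ratio and would destroy the tie. The next lemma supplies a compensating shift, using polynomial interpolation as in Shamir's secret sharing [14].

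**Lemma 7.** *Fix integers $1\le k\le t_0$ and finitely many sample sizes $t\ge t_0$. Put $\Lambda(t)=\binom tk/\binom{t_0}k$. For every $\eta>0$ there is a prior on distributions over a finite set, with uniform distribution $g$, having the following property. For each of these $t$, the ratio of the effective density to $g$ at $x$ is within $\eta$ of $e^{-\Lambda(t)}$ with probability at least $1-\eta$. Here the $t$ points come from the model and $x\sim g$ is independent.*

**Proof.** Consider first one coordinate $(u,z)\in\mathbb F_Q^2$, with $Q$ prime. The parameter is a uniformly random polynomial of degree less than $k$. The abscissa $u$ is uniform. With probability $\gamma$ the point is *planted* on the graph of the polynomial, and otherwise $z$ is uniform.

As $Q\to\infty$, with probability tending to one the $t+1$ abscissae are distinct, and any $k+1$ of the points lying on such a graph are all planted. Work on this event, and let $\mathcal L$ be the marginal likelihood ratio of the sample relative to $g$. Expand $\mathcal L$ over the possible planted subsets. A subset of size at most $k$ contributes its prior probability. A larger subset contributes nothing unless it lies on a graph.

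Thus, with $U\sim\mathrm{Bin}(t,\gamma)$, we have $\mathcal L\ge\mathrm P(U\le k)$, with equality if at most $k$ points are planted. The same expansion with $x$ included shows that the density ratio at $x$ is

$$1-\gamma+\gamma\,\mathrm P(U\le k-1)/\mathcal L.$$

This always lies in $[1-\gamma,1]$. If at most $k$ points are planted, it equals $1-(1+o(1))\binom tk\gamma^{k+1}$ as $\gamma\to0$.

Now take $\lceil\gamma^{-k-1}/\binom{t_0}k\rceil$ independent coordinates. The expected number with more than $k$ planted points stays bounded as $\gamma\to0$. Hence the product of the ratios tends to $e^{-\Lambda(t)}$ in probability, when first $Q\to\infty$ and then $\gamma\to0$. □

**Lemma 8.** *For all integers $t_0\ge L$ with $L$ sufficiently large, there are a model as in Theorem 4 and disjoint integer intervals in $[t_0,t_0+L]$ with the following properties. Each interval has at least $\kappa L^{2/3}$ elements, and together they have at least $\kappa L$. For every $t$ in these intervals and every $n\ge t$,*

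$$\mathrm E\big[\mathrm{Var}(\varepsilon(\psi_n^{\mathrm{OBC}})|S_n)\,\big|\,n_0=t\big]\ge\kappa L^{-2/3}.$$

**Proof.** *Parameters.* Let $\eta$ be a small absolute constant, and let $L$ be large in terms of $\eta$. The constants $C$ and those implicit in $O(\cdot)$ below do not depend on $\eta$. Put

$$d=\lfloor\eta^2L^{1/3}\rfloor,\qquad\beta=\eta^2/d^2,\qquad\delta=-d\log(1-\beta).$$

As $L\to\infty$, we have $\delta\sim\eta^2/d\sim L^{-1/3}$ and $\beta\delta L\to\eta^{-2}$.

Take $k=\lfloor t_0/L\rfloor$ in Lemma 7. On $[t_0,t_0+L]$,

$$\frac{\Lambda(t+1)}{\Lambda(t)}-1=\frac k{t+1-k}\in\Big[\frac1{4L},\frac2L\Big].$$

So on this range $1\le\Lambda\le e^2$, and the increments of $\Lambda$ lie in $[1/(4L),15/L]$.

Let $J=\lfloor1/(8\delta)\rfloor$. For $1\le j\le J+1$, let $t_j$ be the first $t\ge t_0$ with $\Lambda(t)\ge1+j\delta$. Then $t_{J+1}\le t_0+L$ and

$$\beta(t_{j+1}-t_j)\ge\eta^{-2}/25. \tag{10}$$

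The required intervals are $[t_j,t_j+1/(2\beta)]$ for $1\le j\le J$. They are disjoint and have the stated sizes. On the $j$th interval, $\Lambda(t)=1+j\delta+O(\delta)$.

*The model.* The feature vector consists of the block from Lemma 7 and $J$ *stages* of binary features. Stage $j$ has two *batches*, a and b, each made of $d$ groups. A group in batch a has $\lceil(d/\eta)(1-\beta)^{-t_j}\rceil$ features. A group in batch b has $\lceil\eta^{-4}\rceil$ times as many.

Under the reference distribution $g$, the first block is uniform and the binary features are independent Bernoulli($\beta$). Class 0 is specified by the following independent choices.

- The first block follows the model of Lemma 7.
- In each stage, a fair coin selects an *active* batch.
- In each group of an active batch, one uniformly chosen feature is *silenced*, that is, set identically to zero.

The other binary features remain independent Bernoulli($\beta$). Class 1 follows $g$ with probability $\tau=e^{-1}(1-\eta/(24d))$, and otherwise takes one extra value that class 0 never takes.

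Let $F$ be the ratio of the effective class-0 density to $g$. Apart from the extra value, the OBC assigns class 1 on $R=\{F<\tau\}$.

Fix $t$ in the $j$th interval, and put $u=(1-\beta)^t$. Call a feature a *survivor* if it is zero in all $t$ class-0 points. The size of a group in batch a of stage $j$, multiplied by $u$, lies in $[d/(2\eta),2d/\eta]$. By independence,

$$F=F^{\rm rest}\,\big(\alpha F^a+(1-\alpha)F^b\big),\qquad F^{\rm rest}=F^{\rm poly}F^{\rm old}F^{\rm new}.$$

The three factors of $F^{\rm rest}$ belong to the first block, the stages before $j$, and the stages after $j$. The number $\alpha$ is the posterior probability that batch a of stage $j$ is active. The ratios $F^a$ and $F^b$ belong to the two batches of stage $j$, each conditioned on being active.

*A second-moment bound.* Consider either a union of stages or one batch conditioned on being active. Let $\mathcal L_t$ be its marginal likelihood ratio relative to $g$, and put

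$$\omega=\sum_{\text{groups}}\frac1{u\cdot\text{size}}.$$

If $V$ and $V'$ are independent copies of the silenced set, then $\mathrm E_g\mathcal L_t^2=\mathrm E(1-\beta)^{-t|V\cap V'|}$. The overlap $|V\cap V'|$ is stochastically dominated by a sum of independent Bernoulli($1/\text{size}$) variables, one per group. Since $(\mathcal L_t)$ is a martingale under $g$, for $\omega\le1$ we obtain

$$\mathrm E_g\mathcal L_t^2\le e^\omega,\qquad \mathrm E_g(\mathcal L_{t+1}-\mathcal L_t)^2\le e^\omega\big(e^{\omega\beta/(1-\beta)}-1\big)\le C\beta\omega. \tag{11}$$

The corresponding density ratio is $F'=\mathcal L_{t+1}/\mathcal L_t$. Under its own model,

$$\mathrm E\int|F'-1|\,dg=\mathrm E_g|\mathcal L_{t+1}-\mathcal L_t|\le C\sqrt{\beta\omega}. \tag{12}$$

For batch a of stage $j$ we have $\omega\le2\eta$. For batch b we have $\omega\le2\eta^5$. By (10), the later stages together have $\omega\le\eta^5$.

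*Typical samples.* Condition on batch b being active in stage $j$, an event of probability $1/2$. For small $\eta$ and large $L$, the following five statements hold together with conditional probability at least $1/2$.

1. $|F^{\rm poly}e^{\Lambda(t)}-1|\le\delta$ on a set of $g$-measure at least $1-\eta$. This follows from Lemma 7, applied with sufficient accuracy.

2. $F^{\rm old}=e^{(j-1)\delta}$ on a set of $F^{\rm old}g$-measure at least $1-\eta$. Indeed, equality holds whenever all old survivors are zero at $x$, since exactly $(j-1)d$ of them are silenced. A new class-0 point violates this condition with probability at most $\beta u$ times the number of old features. By (10), that is at most $C\eta^{-3}e^{-\eta^{-2}/25}$. Now use Markov's inequality.

3. Both $\int|F^{\rm new}-1|\,dg$ and $\int|F^b-1|\,dg$ are at most $\eta\delta$. By (12), their expectations are at most $C\eta^{3/2}\delta$.

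4. $1/3\le\alpha\le2/3$. The data in batch a follow $g$, so by (11) its likelihood ratio has mean one and variance $O(\eta)$. For batch b, $\mathrm E|\mathcal L_t-1|=\mathrm E_g[\mathcal L_t|\mathcal L_t-1|]=O(\eta^{5/2})$. The posterior odds are the quotient of these two ratios.

5. Every group in batch a has between $d/(4\eta)$ and $4d/\eta$ survivors. This follows from Chernoff's bound and a union bound.

*The posterior variance.* Fix a sample satisfying statements 1–5. Suppose that group $i$ of batch a has $s_i$ survivors, of which $H_i(x)$ equal one at $x$. Then

$$F^a(x)=e^\delta\prod_{i=1}^d\big(1-H_i(x)/s_i\big).$$

Let $E$ be the set on which some $H_i$ is positive. We have $g(E)\le4\eta$. Off $E$, $F^a=e^\delta$, and on $E$, $F^a\le e^\delta(1-\eta/(4d))$. Since $\int F^a\,dg=1$,

$$\int_E(1-F^a)\,dg=(e^\delta-1)(1-g(E))\ge\delta/2. \tag{13}$$

Call a value of the coordinates outside batch a *regular* if it belongs to the sets in statements 1 and 2, and if $|F^{\rm new}-1|\le\delta$ and $|F^b-1|\le\delta$ there. Under the product probability measure $F^{\rm rest}g$, the regular values have probability at least $\kappa_1=\frac12\exp(-e^2)$.

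At a regular value, $F^{\rm rest}=e^{-1}(1+O(\delta))$. Hence

$$F\ge e^{-1}(1-O(\delta))\ \text{ off }E,\qquad F\le e^{-1}\Big(1-\frac\eta{12d}+O(\delta)\Big)\ \text{ on }E.$$

Because $\delta\le2\eta^2/d$, for small $\eta$ the section of $R$ at a regular value is exactly $E$. At any other value, the section is a sublevel set of $F^a$, over which $1-F^a$ has nonnegative integral. By (13) and statement 3,

$$\int_RF^{\rm rest}(F^b-F^a)\,dg\ge\kappa_1\delta/2-\eta\delta\ge\kappa_1\delta/4.$$

The left side is the difference between the posterior mean class-0 errors under the two outcomes of the coin in stage $j$. The class-1 error is determined by the sample. Therefore

$$\mathrm{Var}(\varepsilon(\psi_n^{\mathrm{OBC}})|S_n)\ge\alpha(1-\alpha)(\kappa_1\delta/8)^2\ge\kappa L^{-2/3}.$$

Samples satisfying statements 1–5 have probability at least $1/4$, which proves the lemma. □

**Proof of Theorem 4.** (i) Apply Lemma 8 with $t_0=\lfloor n/2\rfloor$ and $L=\lfloor\sqrt n\rfloor$. Every $t\in[t_0,t_0+L]$ has $\mathrm P(n_0=t)\ge\kappa/\sqrt n$. Hence $\mathrm{RMS}^2\ge\kappa L^{-2/3}\ge\kappa n^{-1/3}$.

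(ii) Take $t_0=L$. Suppose that $n/2$ lies in the middle third of one of the intervals. Since $\mathrm{Var}(n_0)\le L$ and the interval has length at least $\kappa L^{2/3}$, Chebyshev's inequality places $n_0$ in that interval with probability at least $1/2$. Thus at least $\kappa L$ values of $n$ have RMS at least $\kappa L^{-1/3}$. Choose $L$ to be a small constant multiple of $\delta^{-3}$. □

## 6. Role of the modeling assumptions

None of the three main ingredients of Theorem 3 can be omitted. The following examples leave the posterior undecided between two hypotheses, a device also used in [11]. They rely on the inequality $(1-1/N)^{N-1}\ge1/e$.

*Dependent classes.* Let $X$ be uniform on $\{0,1\}^{2^n}$. With prior probability $1/2$, the label is an independent fair bit. Otherwise it equals one uniformly chosen coordinate. With probability at least $1/e$, exactly one coordinate agrees with all $n$ labels, and the two possibilities then have equal posterior probability. The OBC predicts with that coordinate, and its true error is $1/2$ or $0$. Hence $\mathrm{RMS}^2\ge1/(16e)$.

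*Separate sampling.* Fix $n_0=t$ in advance, and let $c=1/2$. Class 1 is uniform on $\{0,1\}^{2^t}$. With prior probability $1/2$, so is class 0. Otherwise one uniformly chosen coordinate is silenced in class 0. With probability at least $1/e$ there is exactly one survivor. The OBC then predicts with it, and its true error is $1/2$ or $1/4$ with equal posterior probability. Hence $\mathrm{RMS}^2\ge1/(64e)$, although the prior is class-independent.

*Non-optimal rules.* Return to random sampling, and concatenate independent blocks from the preceding example for $t=0,\dots,n$. The rule that applies the preceding classifier to block $n_0$ has $\mathrm{RMS}^2\ge1/(64e)$. Thus the excess-error term in Theorem 3 cannot be deleted.

## 7. Conclusion

Within the Bayesian framework, optimal classification and accurate error estimation are linked. Under random sampling and a class-independent prior, a rule whose error is hard to estimate must be substantially suboptimal. For the optimal rule, the worst-case RMS has exact order $n^{-1/6}$, however many features there are.

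The guarantees are averages over a correctly specified proper prior, and the constants have not been optimized. For a particular model, the sample-conditioned formulas of [4] remain the appropriate numerical tool. Priors that share an unknown parameter between the classes, such as a common covariance matrix, are covered by Theorem 1 but not by Theorem 3. It would be useful to know how much sharing a bound at every sample size can tolerate.
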